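# A Short Proof of the Correction Bounds for ALMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile's algorithm ALMA$_p$ approximates the maximal $p$-norm margin $\gamma^*$ of separable data within a factor $1-\alpha$, using $O\big(\frac{p-1}{\alpha^2(\gamma^*)^2}\big)$ corrections. We prove this by an induction whose step takes one line. The algorithm and its parameters are unchanged, and our explicit bound is slightly smaller than the original one. Gentile's theorem has a second part, a hinge loss bound for arbitrary data. That part is false as printed: four examples in the plane violate it. A single telescoping sum proves it with its parameter $\rho$ replaced by $2\rho$, and we show that the factor 2 cannot be lowered. The paper is self-contained.

**Keywords:** On-line Learning, Large Margin, $p$-norm Perceptron, Mistake Bounds

## 1. Introduction

The classical analysis of the Perceptron algorithm (Block, 1962; Novikoff, 1962) compares the length of the weight vector with its correlation with a target vector. The $p$-norm algorithms (Gentile and Littlestone, 1999; Grove et al., 2001) extend this analysis to any $p\ge2$. ALMA$_p$ (Gentile, 2001) adds a decreasing learning rate, a decreasing margin threshold and a projection onto the unit ball. These allow it to approach the maximal margin without knowing its value.

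They also complicate the analysis, since each projection shrinks the correlation gained so far. In the separable case, Gentile (2001, Theorem 3) unrolls the resulting recurrence into a sum of products. He bounds the logarithm of each product by an integral and the sum by a second integral, then solves a quadratic inequality and estimates its root. We know of no shorter earlier proof of his bound. Cesa-Bianchi and Lugosi (2006, Chap. 12) give a textbook account of the algorithm, Daumé and Marcu (2005) transfer the bound to structured prediction, and Kivinen et al. (2002) study moving targets. The margin guarantees of Ishibashi et al. (2008) and Ho-Nguyen et al. (2025) concern other algorithms.

Our first contribution removes all of these estimates. We keep Gentile's measure of progress and his one-step recurrence, and observe that the recurrence preserves a simple invariant: *after $k$ corrections the correlation is at least $\sqrt k/R$*, for an explicit constant $R$. The correlation never exceeds 1, so there are at most $R^2$ corrections. This proves part 1 of his theorem in full and saves its additive term $8/\alpha-4$. Verifying a guessed rate by induction is a familiar device in stochastic approximation (e.g., Nemirovski et al., 2009). The point here is that it applies from the very first correction and costs nothing in the constants.

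Our second contribution concerns part 2, the bound for arbitrary data. We cannot prove this part as printed, because it is false. The published argument tacitly assumes that the correlation is nonnegative. We prove the printed bound under that assumption. The same computation gives an unconditional bound with one constant doubled, and the doubling is necessary.

Section 2 fixes notation and proves the one inequality on $p$-norms that we need. Section 3 contains the algorithm, the theorem and its proof. Section 4, on which the proof does not depend, gives the counterexamples. Section 5 concludes.

## 2. Preliminaries and notation

Fix $2\le p<\infty$, let $1/p+1/q=1$, and put $\mathcal W=\{w\in\mathbb R^n:\|w\|_q\le1\}$. An *example* is a pair $(x,y)$ with $x\in\mathbb R^n$ and $y\in\{-1,+1\}$. The algorithm ignores zero instances, so we assume $x\ne0$ and write $\hat x=x/\|x\|_p$. The *margin* of $u\in\mathcal W$ on $(x,y)$ is $y\,u\cdot\hat x$, which lies in $[-1,1]$ by Hölder's inequality. The *hinge loss* at level $\gamma>0$ is
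$$D_\gamma(u;(x,y))=\max\{0,\ \gamma-y\,u\cdot\hat x\}.$$

The algorithm uses two maps of $\mathbb R^n$. Both send $0$ to $0$, and elsewhere they are given by
$$f(w)_i=\frac{\operatorname{sign}(w_i)\,|w_i|^{q-1}}{\|w\|_q^{q-2}},\qquad f^{-1}(\theta)_i=\frac{\operatorname{sign}(\theta_i)\,|\theta_i|^{p-1}}{\|\theta\|_p^{p-2}}.$$
They commute with multiplication by scalars. Since $(q-1)p=q$, we have $\|f(w)\|_p=\|w\|_q^{q-1}/\|w\|_q^{q-2}=\|w\|_q$, and symmetrically for $f^{-1}$. Substituting one formula into the other and using $(p-1)(q-1)=1$ shows that the maps are mutually inverse.

The following inequality is known (Gentile and Littlestone, 1999; Grove et al., 2001). We include the standard proof.

**Lemma 1** *If $\theta,z\in\mathbb R^n$, $\|z\|_p=1$ and $\eta\in\mathbb R$, then*
$$\|\theta+\eta z\|_p^2\le\|\theta\|_p^2+2\eta\,f^{-1}(\theta)\cdot z+(p-1)\eta^2 .$$

**Proof.** If $\theta=\lambda z$, then $f^{-1}(\theta)\cdot z=\lambda$ and the claim reduces to $\eta^2\le(p-1)\eta^2$. Otherwise $v=\theta+\eta z$ never vanishes, so $h(\eta)=\frac12\|v\|_p^2$ is twice continuously differentiable. We have $h'=f^{-1}(v)\cdot z$ and
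$$h''=(p-1)\,\frac{\sum_i|v_i|^{p-2}z_i^2}{\|v\|_p^{p-2}}-(p-2)\,\frac{(h')^2}{\|v\|_p^2}\le p-1,$$
because $\sum_i|v_i|^{p-2}z_i^2\le\|v\|_p^{p-2}\|z\|_p^2$ by Hölder's inequality. Taylor's formula at $\eta=0$ gives the claim. ■

## 3. The algorithm ALMA$_p$ and its analysis

Figure 1 recalls the algorithm. A trial in which it updates is called a *correction*. The index $t$ counts trials, and $k-1$ is the number of corrections made so far.

> **Algorithm** ALMA$_p(\alpha;B,C)$, where $\alpha\in(0,1]$ and $B,C>0$.
>
> Write $\gamma_k=B\sqrt{p-1}/\sqrt k$ and $\eta_k=C/\sqrt{(p-1)k}$. Start with $w_1=0$ and $k=1$.
>
> For $t=1,\dots,T$, receive $(x_t,y_t)$. If $y_t\,w_k\cdot\hat x_t\le(1-\alpha)\gamma_k$, set
> $$w_k'=f^{-1}\big(f(w_k)+\eta_k\,y_t\hat x_t\big),\qquad N_k=\max\{1,\|w_k'\|_q\},\qquad w_{k+1}=w_k'/N_k,$$
> and increase $k$ by one.

Figure 1: The algorithm of Gentile (2001).

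**Theorem 2** *Run* ALMA$_p(\alpha;B,C)$ *on $(x_1,y_1),\dots,(x_T,y_T)$. Let $\mathcal M$ be the set of corrections and $m=|\mathcal M|$.*

*1. Suppose that $\gamma^*=\max_{w\in\mathcal W}\min_t y_t\,w\cdot\hat x_t>0$, and take $B=\sqrt8/\alpha$ and $C=\sqrt2$. Then*
$$m\le\frac{2(p-1)}{(\gamma^*)^2}\Big(\frac2\alpha-1\Big)^2. \tag{1}$$
*Moreover, $\gamma_k\ge\gamma^*$ for $k=1,\dots,m+1$. Thus every trial with $y_t\,w_k\cdot\hat x_t\le(1-\alpha)\gamma^*$ is a correction, and (1) bounds the number of these trials too.*

*2. Let the data be arbitrary, and suppose that $C^2+2(1-\alpha)BC=1$. For any $u\in\mathcal W$ and $\gamma>0$, put $\rho=\frac{\sqrt{p-1}}{C\gamma}$ and $L=\frac1\gamma\sum_{t\in\mathcal M}D_\gamma(u;(x_t,y_t))$. Then*
$$m\le L+\frac{r^2}2+\sqrt{\frac{r^4}4+r^2L+r^2} \tag{2}$$
*holds with $r=2\rho$. If $u\cdot f(w_k)\ge0$ for all $k$, it holds with $r=\rho$.*

Gentile's statement has the extra positive term $8/\alpha-4$ in (1), and it asserts (2) with $r=\rho$ unconditionally.

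**Proof.** In part 1, let $u\in\mathcal W$ attain the margin $\gamma=\gamma^*$, and define $\rho$ as in part 2. In both parts we then have $\eta_k=1/(\rho\gamma\sqrt k)$. Let $z_k$ be the vector $y_t\hat x_t$ of the $k$-th correction, and set
$$a_k=u\cdot f(w_k),\qquad A=C^2/2+(1-\alpha)BC .$$
Then $a_1=0$ and $|a_k|\le\|u\|_q\|w_k\|_q\le1$. The update reads $N_kf(w_{k+1})=f(w_k)+\eta_kz_k$, so
$$N_k\,a_{k+1}=a_k+\frac{u\cdot z_k}{\rho\gamma\sqrt k}. \tag{3}$$
A correction has $w_k\cdot z_k\le(1-\alpha)\gamma_k$. Hence Lemma 1 gives
$$\|w_k'\|_q^2=\|f(w_k)+\eta_kz_k\|_p^2\le1+2(1-\alpha)\eta_k\gamma_k+(p-1)\eta_k^2=1+2A/k,$$
and therefore
$$1\le N_k\le\sqrt{1+2A/k}\le1+A/k. \tag{4}$$

*Part 1.* Put $R=(A+1)\rho$. We claim that
$$R\,a_k\ge\sqrt{k-1}\qquad\text{for }k=1,\dots,m+1 .$$
This is true for $k=1$. If it is true for some $k\le m$, then (3), $u\cdot z_k\ge\gamma$ and (4) give
$$N_k\,R\,a_{k+1}\ \ge\ \sqrt{k-1}+\frac{A+1}{\sqrt k}\ \ge\ \frac{k-1}{\sqrt k}+\frac{A+1}{\sqrt k}\ =\ \Big(1+\frac Ak\Big)\sqrt k\ \ge\ N_k\sqrt k,$$
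which is the claim for $k+1$. As $a_{m+1}\le1$, we obtain $m\le R^2$. The given $B$ and $C$ make $R=(4/\alpha-2)\rho$ and $\rho^2=(p-1)/(2(\gamma^*)^2)$, so this is (1).

Since $\gamma^*\le1$, we have $2\rho\ge1$. Thus every $k\le m+1$ satisfies $\sqrt k\le R+1\le4\rho/\alpha$, and so $\gamma_k=\frac{4\rho}{\alpha\sqrt k}\,\gamma^*\ge\gamma^*$.

*Part 2.* Take $s=1$ for the first assertion and $s=0$ for the second. In either case $a_k+s\ge0$ for all $k$, and $r=(1+s)\rho$. Now $2A=1$, so (4) says that $\sqrt k\le\sqrt k\,N_k\le\sqrt{k+1}$. Together with (3), this gives
$$\sqrt{k+1}\,(a_{k+1}+s)\ \ge\ \sqrt k\,N_k\,(a_{k+1}+s)\ \ge\ \sqrt k\,(a_k+s)+\frac{u\cdot z_k}{\rho\gamma}. \tag{5}$$
Sum over $k=1,\dots,m$. Since $a_{m+1}\le1$, $a_1+s\ge0$ and $\sum_ku\cdot z_k\ge\gamma(m-L)$, we get
$$m-L\le r\sqrt{m+1}. \tag{6}$$
This is equivalent to (2). Indeed, both hold when $d=m-L\le0$, and for $d>0$ both say that $d^2-r^2d-r^2(L+1)\le0$. ■

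**Remark 3** The induction does not use the values of $B$ and $C$. On separable data, every choice of parameters therefore satisfies
$$m\le R^2=\frac{p-1}{(\gamma^*)^2}\Big(\frac1C+\frac C2+(1-\alpha)B\Big)^2 .$$
For each $B$, this is smallest at Gentile's choice $C=\sqrt2$.

**Remark 4** Inequality (5) with $s=0$ is Gentile's argument for part 2. Its first step multiplies $\sqrt{k+1}\ge\sqrt k\,N_k$ by $a_{k+1}$. By (3), this is legitimate whenever $u$ has nonnegative margin on all corrections, but in general $a_{k+1}$ can be negative. Adding 1 removes the difficulty. Telescoping a bounded nonnegative potential against increasing weights is also how decreasing learning rates are handled by Auer et al. (2002) and Zinkevich (2003).

## 4. Counterexamples

We now show that the change made in part 2 is unavoidable. Throughout this section $p=n=2$, so $f$ is the identity. All labels are $+1$, all instances are unit vectors, and $\gamma=1$. Then $\rho=1/C$ and $D_1(u;(x,1))=1-u\cdot x$. In its equivalent form (6), the bound (2) becomes
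$$u\cdot\sum_{k=1}^mz_k\le r\sqrt{m+1}. \tag{7}$$
Any instance $x$ with $w_k\cdot x\le0$ causes a correction.

### 4.1 Four examples that violate the printed bound

Take $\alpha=C=1$, so that the parameter condition of part 2 holds and $\rho=1$. Present
$$x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=\tfrac15(-3,4),\qquad x_4=\tfrac1{13}(-12,5).$$
The successive weight vectors are
$$w_1=0,\qquad w_2=(1,0),\qquad w_3=\tfrac1{\sqrt3}(\sqrt2,1),\qquad w_4=c\,(5\sqrt2-3,\ 9)$$
for some $c>0$. The first two margins are zero. The last two are positive multiples of $4-3\sqrt2<0$ and $81-60\sqrt2<0$. So all four trials are corrections.

The instances sum to $v=\frac1{65}(-34,142)$. For $u=v/\|v\|_2$, the left side of (7) is $\sqrt{328/65}$. With $r=\rho$, the right side is $\sqrt5=\sqrt{325/65}$. Hence part 2 of Theorem 3 in Gentile (2001) fails. In its original form (2), it bounds these four corrections by approximately $3.987$.

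### 4.2 The factor 2 is optimal

**Proposition 5** *Let $p=n=2$ and $\gamma=1$, and let $\alpha,B,C$ be any parameters allowed in part 2. For every $\kappa\in(0,2)$, there are a sequence of examples and a vector $u\in\mathcal W$ for which (2) fails with $r=\kappa\rho$.*

**Proof.** We keep the weight vector near $-u$ for a long time, and then turn it quickly to $u$.

First present instances orthogonal to $w_k$. Then $\|w_k'\|_2^2=\|w_k\|_2^2+C^2/k$. The harmonic series diverges, so $\|w_{k_0}\|_2=1$ for some $k_0$. From then on we may choose as $w_{k+1}$ either of the two unit vectors at distance $\eta_k\le1$ from $w_k$. To do so we present $z_k=(w_{k+1}-w_k)/\eta_k$, which satisfies $w_k\cdot z_k\le0$ and gives $N_k=1$. The angle of this step is at least $\eta_k$, and it decreases to zero as $k$ grows.

If the directions of rotation alternate forever, the alternating series test shows that $w_k$ converges to a unit vector. Call this vector $-u$. For large $K$, follow the alternating run up to $w_K$. Then turn counterclockwise until $u$ is reached or passed, and stop. Each step with $k\le2K$ turns by at least $C/\sqrt{2K}$, so $m=K+O(\sqrt K)$. Also, $a_{m+1}=u\cdot w_{m+1}\to1$ as $K\to\infty$. Summation by parts gives
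$$C\sum_{k=k_0}^mu\cdot z_k=\sum_{k=k_0}^m\sqrt k\,(a_{k+1}-a_k)=\sqrt m\,a_{m+1}-\sqrt{k_0}\,a_{k_0}-\sum_{k=k_0+1}^m\big(\sqrt k-\sqrt{k-1}\big)a_k .$$
In the last sum, the terms with $k\le K$ total $-(1+o(1))\sqrt K$, because $a_k\to-1$ along the alternating run. The other terms total at most $\sqrt m-\sqrt K=O(1)$ in absolute value. Since $k_0$ is fixed, the left side of (7) is $(2+o(1))\rho\sqrt m$. This exceeds $\kappa\rho\sqrt{m+1}$ for large $K$. ■

## 5. Conclusions and open problems

The convergence of ALMA$_p$ on separable data follows from the invariant $R\,a_k\ge\sqrt{k-1}$. On arbitrary data, the potential $\sqrt k\,(1+a_k)$ gives a hinge loss bound whose constant is optimal for $p=2$. Two questions are not settled here.

1. Proposition 5 is Euclidean. For a fixed $p>2$, what is the smallest $\kappa$ such that (2) always holds with $r=\kappa\rho$?

2. Gentile (2001) asks whether the dependence on $\alpha$ in the separable case is optimal. Our bound keeps the order $1/\alpha^2$, and we give no matching lower bound.
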